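# Global and Cubic Convergence of a Safeguarded Newton-KKT Interior-Point Method on Strictly Feasible Quadratic Programs That Are Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton-KKT interior-point algorithm is presented for minimizing a possibly indefinite quadratic function subject to linear inequalities. It starts from a strictly feasible point, and each iteration solves three positive definite linear systems and computes one eigenpair. Suppose the objective is bounded below on the feasible set. Then, in exact arithmetic, either the algorithm stops at a global minimizer, or its primal and dual iterates converge q-cubically to a Karush-Kuhn-Tucker (KKT) pair that satisfies the weak second order necessary condition. None of the four assumptions in the theorem of Absil and Tits is needed, nor is boundedness of a level set. For the two original algorithms of those authors, we prove that the primal iterates converge whenever they have an accumulation point, and that the limit is a KKT point if the constraint gradients active there are linearly independent. A linear program shows that this last condition cannot be dropped for their affine-scaling algorithm.

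**Key words.** interior-point algorithms, indefinite quadratic programming, Newton-KKT, degeneracy, superlinear convergence

## 1 Introduction

This paper concerns the problem

$$(P)\qquad \text{minimize } f(x):=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad Ax\le b,\quad x\in\mathbb R^n,$$

where $A\in\mathbb R^{m\times n}$ and the symmetric matrix $H$ may be indefinite. A strictly feasible point is taken to be available throughout.

Absil and Tits [AT07], building on [PTH88, TZ94], gave an affine-scaling algorithm (A1) and a barrier algorithm (A2) for $(P)$. Both take Newton-like steps on the equalities in the KKT conditions, keep the iterates strictly feasible, and decrease $f$. Accumulation points are shown to be KKT points under two assumptions: the active constraint gradients are linearly independent at every feasible point, and all stationary points are isolated. Q-quadratic convergence is shown under two more: some accumulation point satisfies strict complementarity, and that point is a local minimizer. The rate also requires two parameters to be compatible with the unknown solution.

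Other interior methods for $(P)$ carry similar restrictions. Ye [Ye92a] and Coleman and Liu [CL99] reach second order points under nondegeneracy assumptions, the latter with a two-step quadratic rate at strong minimizers. Tseng [Tse04] obtains a linear rate without nondegeneracy, for box constraints and under a condition on $H$. The first order methods of [TBS11, BMSS19] have sublinear rates, and the KKT property in [BMSS19] requires convexity, isolated stationary points, or strict complementarity. The later Newton-KKT method of Laiu and Tits [LT19] treats convex problems.

Less is assumed by methods that solve an optimization subproblem at each iteration. Convergence of bounded iterates of Bregman methods has recently been derived from scaled Kurdyka-Łojasiewicz inequalities [CS26, CFS26]. The proximal augmented Lagrangian methods of [HTP22, CL26] converge r-linearly to a KKT point, through possibly infeasible iterates, when $(P)$ is bounded below. Active-set methods, which move along the boundary, are a separate approach; see [GW15].

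We prove three results.

1. A new method, Algorithm A3, needs no nondegeneracy assumption (Theorems 3.7 and 3.8). Unless it stops at a global minimizer or drives $f$ to $-\infty$, its primal and dual iterates converge to a KKT pair, and $H$ is positive semidefinite on the null space of the active constraints there. The q-order is at least three and can be raised to any prescribed value. Strict feasibility and descent are retained, and there is no inner iteration.
2. The primal iterates of the unmodified Algorithms A1 and A2 converge whenever they have an accumulation point (Theorem 4.2). The limit is a KKT point if linear independence holds at that one point. Stationary points need not be isolated.
3. Linear independence at the limit cannot be dropped for Algorithm A1. With the parameter values used in [AT07] and suitable initial data, it converges to a nonoptimal vertex of a solvable linear program (Theorem 4.3).

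We know of no earlier interior-point method for indefinite problems with the guarantees in item 1. Several of its ingredients have a history. Identification of active constraints by a fractional power of a residual is due to Facchinei, Fischer and Kanzow [FFK98], and Wright [Wri03] combines it with an adjustment of the multipliers. Steps toward an estimated face appear in the finite termination scheme of [Ye92b], and in [Miz96] for monotone problems without strict complementarity. Splitting variables at a large gap is used in [VY96]. Finiteness of the set of stationary values was exploited by Luo and Tseng [LT92].

Section 2 states Algorithm A3 and Section 3 analyzes it. Section 4 treats Algorithms A1 and A2. Sections 5 and 6 discuss cost and limitations. Norms are Euclidean, $\mathrm I$ is the identity, and $y_+$ and $y_-$ are the componentwise maximum and minimum of $y$ and $0$. The letter $C$ denotes a positive constant that may change from line to line but never depends on the iteration index.

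## 2 Problem Definition and Algorithm Statement

Let $I:=\{1,\dots,m\}$, let $a_i^{\mathrm T}$ be the $i$th row of $A$, and put $s(x):=b-Ax$. Define

$$\mathcal F:=\{x:s(x)\ge0\},\qquad \mathcal F^o:=\{x:s(x)>0\},\qquad I(x):=\{i:s_i(x)=0\}.$$

A point $x\in\mathcal F$ is *stationary* if $\nabla f(x)+A^{\mathrm T}z=0$ for some $z$ supported on $I(x)$. If moreover $z\ge0$, then $x$ is a *KKT point* and $(x,z)$ is a *KKT pair*.

For $J\subseteq I$, let $A_J$ consist of the rows indexed by $J$, and let $P_J$ be the orthogonal projector onto $\mathcal T_J:=\ker A_J$, with $P_\emptyset=\mathrm I$. Then

$$\|v-P_Jv\|\le C\|A_Jv\|\qquad\forall v. \tag{1}$$

Set

$$\varepsilon_J(x):=\|s_J(x)\|+\|P_J\nabla f(x)\|,\qquad \Sigma_J:=\{x\in\mathbb R^n:\varepsilon_J(x)=0\}.$$

The set $\Sigma_J$ is affine or empty, and its points need not be feasible. Since $f(x')-f(x)=\frac12\langle\nabla f(x)+\nabla f(x'),x'-x\rangle$, the objective takes a single value $f_J$ on each nonempty $\Sigma_J$.

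The algorithm uses two elementary operations. The first is a line search. For $x\in\mathcal F^o$, let $X(x,d)$ minimize $f$ over the segment

$$\{x+td:\ |t|\le1,\ s(x+td)\ge\tfrac12s(x)\}.$$

The values of $t$ occurring here are called *admissible*.

The second is a threshold. Given a vector $y$ with at most $m$ components and $\rho>0$, put $\rho_0:=\min\{\rho,\frac12\}$ and $\rho_{j+1}:=\sqrt{\rho_j}$. Let $\Gamma(y,\rho)$ be the first $\rho_j$ such that $(\rho_j,\rho_{j+1}]$ contains no component of $y$. These intervals are disjoint, so $j\le m$ and

$$\rho_0\le\Gamma(y,\rho)\le\rho_0^{\,2^{-m}}. \tag{2}$$

Each component of $y$ is thus either at most $\Gamma(y,\rho)$ or greater than $\sqrt{\Gamma(y,\rho)}$.

**Algorithm A3.**

*Parameters.* $\ell\ge2$; $\alpha:=1/(1+\|A\|_{\mathrm F}^2)$.

*Data.* $x^0\in\mathcal F^o$, $z^0\ge0$.

For $k=0,1,\dots$, write $x:=x^k$, $z:=z^k$, $s:=s(x)$, $g:=\nabla f(x)$, $G:=1+\|g\|$, and do the following.

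*Step 0. Vanishing gradient.* If $g=0$ and $H\succeq0$, stop: $x$ is a global minimizer. If $g=0$ and $H\not\succeq0$, let $v$ be a unit eigenvector for the least eigenvalue of $H$, set $x^{k+1}:=X(x,v)$ and $z^{k+1}:=z$, and skip Steps 1–5.

*Step 1. Affine-scaling point and working set.* Set

$$d^{\mathrm a}:=-\Big(\mathrm I+\sum_{i\in I}s_i^{-2}a_ia_i^{\mathrm T}\Big)^{-1}g,\qquad \pi:=\sqrt{-\langle g,d^{\mathrm a}\rangle},$$

$$\tau:=\Gamma(s,\sqrt\pi),\qquad J:=\{i:s_i\le\tau\},\qquad \eta:=\min\{\pi,\tfrac12\}^\ell/G.$$

Let $x^{\mathrm a}$ be $X(x,d^{\mathrm a})$, or any point of $\mathcal F^o$ with no larger objective value.

*Step 2. Newton-KKT point.* Set $D:=\operatorname{diag}\big(G/(\eta s_i)\big)_{i\in J}$. Let $\lambda$ be the least eigenvalue of $H+A_J^{\mathrm T}DA_J$, with unit eigenvector $v$, and set $h:=\eta+\max\{0,-\lambda\}$. Solve

$$(H+h\mathrm I)d+A_J^{\mathrm T}\zeta=-g,\qquad \zeta=D(A_Jd-s_J). \tag{3}$$

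Set $\bar t:=\sup\{t:x+td\in\mathcal F\}$, $t:=(1-\eta)\min\{1,\bar t\}$, and $x^{\mathrm N}:=x+td$.

*Step 3. Escape point.* Set

$$r:=g+A_J^{\mathrm T}z_J,\qquad \chi:=2\max_{i\in J}\frac{(-\langle a_i,r\rangle)_+}{s_i(x^0)},\qquad u:=-r+\chi(x^0-x),$$

with $\chi:=0$ if $J=\emptyset$. Let $x^{\mathrm e}$ be whichever of $X(x,u)$ and $X(x,v)$ has the smaller objective value.

*Step 4. Primal update.* If

$$f(x^{\mathrm e})\le f(x)-\tau^{3/2}, \tag{4}$$

let $x^{k+1}$ be the better of $x^{\mathrm e}$ and $x^{\mathrm a}$. Otherwise set $x^{k+1}:=x^{\mathrm N}$ if

$$f(x^{\mathrm N})\le\tfrac12\big(f(x)+f(x^{\mathrm a})\big), \tag{5}$$

and $x^{k+1}:=x^{\mathrm a}$ if not.

*Step 5. Multiplier update.* Set

$$g^+:=\nabla f(x^{k+1}),\qquad r^+:=g^++A_J^{\mathrm T}z_J,\qquad \tau':=\Gamma(z_J,\|r^+\|+\eta),$$

$$B:=\{i\in J:z_i>\tau'\},\qquad \hat r:=g^++A_B^{\mathrm T}z_B,\qquad y_B:=z_B-A_B(\eta\mathrm I+A_B^{\mathrm T}A_B)^{-1}\hat r.$$

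If

$$y_B\ge0\quad\text{and}\quad\|g^++A_B^{\mathrm T}y_B\|\le\eta, \tag{6}$$

set $z_B^{k+1}:=y_B$. Otherwise set $z_J^{k+1}:=(z_J-\alpha A_Jr^+)_+$. In either case the remaining components of $z^{k+1}$ are zero. □

System (3) is the Newton-KKT system of [AT07], recalled in (17) below, with different weights and barrier terms. The weights are $G/\eta$ on $J$ and zero elsewhere, and constraint $i\in J$ has the *negative* barrier parameter $-Gs_i/\eta$. The step therefore aims at $s_J=0$ even when some multipliers vanish. The factor $G$ makes the estimates uniform on unbounded sets.

Step 3 serves to leave unwanted stationary points. The direction $v$ exploits negative curvature, and $u$ exploits the absence of a nonnegative multiplier. The exponent in (4) is chosen so that, late in the run, passing the test would take $f$ below its own limit.

A subscript $k$ is attached to $\pi,\tau,J,\eta,B$ when needed.

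**Proposition 2.1** *Algorithm A3 is well defined, $x^k\in\mathcal F^o$ and $z^k\ge0$ for all $k$, and $f(x^k)$ decreases strictly. The move in Step 0 occurs at most once. Whenever Steps 1–5 are executed,*

$$f(x^k)-f(x^{k+1})\ge\tfrac12\big(f(x)-f(x^{\mathrm a})\big)\ge\min\{\pi,\pi^2\}/C, \tag{7}$$

$$\pi^2\le\|g+A^{\mathrm T}y\|^2+\sum_i s_i^2y_i^2\qquad\forall y\in\mathbb R^m. \tag{8}$$

*Proof.* The move in Step 0 starts at the value $f_\emptyset$ and strictly decreases $f$, so it cannot recur. Now let $g\neq0$. Eliminating $\zeta$ from (3) leaves a matrix that is $\succeq\eta\mathrm I$. Since $0<t<\bar t$, all trial points lie in $\mathcal F^o$. Nonnegativity of $z^k$ is built into Step 5.

By definition,

$$\pi^2=\|d^{\mathrm a}\|^2+\sum_i\langle a_i,d^{\mathrm a}\rangle^2/s_i^2. \tag{9}$$

Hence $t':=\min\{1/(1+\|H\|),1/(2\pi)\}$ is admissible for $d^{\mathrm a}$ and reduces $f$ by at least $t'\pi^2/2$. With Step 4 this gives (7). Finally, (8) follows from (9) and the Cauchy-Schwarz inequality applied to

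$$\pi^2=-\langle g+A^{\mathrm T}y,d^{\mathrm a}\rangle+\sum_i(s_iy_i)\,\langle a_i,d^{\mathrm a}\rangle/s_i.\qquad\square$$

Three lemmas are used in both Sections 3 and 4. Their constants depend only on the data of $(P)$.

**Lemma 2.2** *There are $\bar\varepsilon>0$ and $C$ such that, for all $J\subseteq I$ and $x\in\mathbb R^n$: (i) if $\varepsilon_J(x)\le\bar\varepsilon$, then $\Sigma_J\ne\emptyset$; (ii) if $\Sigma_J\ne\emptyset$, then $\operatorname{dist}(x,\Sigma_J)\le C\varepsilon_J(x)$.*

*Proof.* The map $x\mapsto(s_J(x),P_J\nabla f(x))$ is affine, so its range is closed. If the range omits zero, it has positive distance from zero. If it contains zero, the pseudoinverse of the linear part gives (ii). There are finitely many $J$. □

**Lemma 2.3** *There are $\bar\tau\in(0,1)$ and $C$ with the following property. Let $x\in\mathcal F$, $0<\tau\le\bar\tau$, and $J:=\{i:s_i(x)\le\tau\}$. Suppose some $y\in\mathbb R^m$ satisfies*

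$$\|\nabla f(x)+A^{\mathrm T}y\|\le\tau,\qquad |y_i|\le\tau\ \ (i\notin J),\qquad |y_i|s_i(x)\le\tau^2\ \ (i\in J).$$

*Then $\Sigma_J\neq\emptyset$, $\operatorname{dist}(x,\Sigma_J)\le C\tau$, and $|f(x)-f_J|\le C\tau^2$.*

*Proof.* We have $\nabla f(x)=-A_J^{\mathrm T}y_J+r$ with $\|r\|\le C\tau$. Hence $\varepsilon_J(x)\le C\tau$, and Lemma 2.2 gives the first two claims. Let $x+w$ be the projection of $x$ onto $\Sigma_J$. Then $A_Jw=s_J(x)$, so

$$f_J-f(x)=-\langle y_J,s_J(x)\rangle+\langle r,w\rangle+\tfrac12\langle w,Hw\rangle.$$

Each term on the right is at most $C\tau^2$ in absolute value. □

The third lemma is a form of the classical bound on scaled projections [Ste89, Tod90]. It takes the place of linear independence.

**Lemma 2.4** *There is $C$ such that $\|DAv\|\le C\|A^{\mathrm T}DAv\|$ for all $v$ and all diagonal $D\succeq0$.*

*Proof.* The vector $DAv$ lies in the closed cone of all $y$ such that $y_i(Av)_i\ge0$ for every $i$ and $y_i=0$ whenever $(Av)_i=0$. If $y$ is in this cone and $A^{\mathrm T}y=0$, then $\langle y,Av\rangle=0$, which forces $y=0$. By compactness, $\|y\|\le C\|A^{\mathrm T}y\|$ on the cone. Only finitely many such cones occur. □

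## 3 Convergence Analysis

In Lemmas 3.1–3.3, Proposition 3.4 and Lemmas 3.5–3.6, Algorithm A3 is supposed not to stop, and $f(x^k)$ is supposed to have a finite limit $f^*$. The iterates are not supposed bounded.

### 3.1 Global Convergence

We first show that the Newton-KKT point is eventually always selected, whatever the multiplier estimates do. This gives convergence of $\{x^k\}$. The multiplier estimates are then used to show that the limit is a KKT point.

**Lemma 3.1** *The sequences $\pi_k$, $\tau_k$ and $\eta_k$ tend to zero. For large $k$, test (4) fails, $\Sigma_{J_k}\ne\emptyset$, $f_{J_k}=f^*$, and*

$$\delta_k:=\operatorname{dist}(x^k,\Sigma_{J_k})\le C\tau_k.$$

*Proof.* The limits follow from (7) and (2). For large $k$ we also have $\pi\le\tau^2$. Put $y_i:=\langle a_i,d^{\mathrm a}\rangle/s_i^2$. Then $g+A^{\mathrm T}y=-d^{\mathrm a}$, and (9) gives $\|d^{\mathrm a}\|\le\tau^2$ and $|y_i|s_i\le\tau^2$ for all $i$. Thus Lemma 2.3 applies. It yields the bound on $\delta_k$ and $|f(x^k)-f_{J_k}|\le C\tau_k^2$.

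The values $f_{J_k}$ belong to a finite set and tend to $f^*$, so they eventually equal $f^*$. Consequently $f(x^k)-f(x^{k+1})\le C\tau_k^2<\tau_k^{3/2}$ for large $k$, which excludes (4). □

**Lemma 3.2** *For large $k$, $H$ is positive semidefinite on $\mathcal T_{J}$, and $\eta\le h\le C\eta$.*

*Proof.* If $\lambda\ge0$, both claims are immediate. Suppose $\lambda<0$. Then $-\|H\|\le\langle v,Hv\rangle\le\lambda$, and $A_J^{\mathrm T}DA_Jv=(\lambda\mathrm I-H)v$. Lemma 2.4, with $D$ padded by zeros, gives $\|DA_Jv\|\le C$. Hence

$$|\langle a_i,v\rangle|\le C\eta s_i\qquad(i\in J). \tag{10}$$

For $i\notin J$ we have $s_i>\sqrt\tau$. Thus, for a fixed $t_0>0$ and all large $k$, both steps $\pm t_0\sqrt\tau$ are admissible for $v$. One of them reduces $f$ by at least $\frac12t_0^2\tau|\lambda|$.

If $H$ is not positive semidefinite on $\mathcal T_J$, then $\lambda$ is at most the least eigenvalue of $H$ on that subspace. As there are finitely many $J$, this gives $|\lambda|\ge1/C$. For large $k$ the reduction then exceeds $\tau^{3/2}$, contrary to Lemma 3.1. This proves the first claim.

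By (10) and (1), $\|v-P_Jv\|\le C\eta$. Therefore

$$\lambda\ge\langle v,Hv\rangle\ge\langle P_Jv,HP_Jv\rangle-C\eta\ge-C\eta,$$

which proves the second. □

**Lemma 3.3** *For large $k$, $x^{k+1}=x^{\mathrm N}$, and*

$$\|x^{k+1}-x^k\|\le C\delta_k,\qquad \operatorname{dist}(x^{k+1},\Sigma_{J_k})\le C\eta_k\delta_k. \tag{11}$$

*Proof.* Drop the index $k$ and write $P:=P_J$. Let $x+w$ be the projection of $x$ onto $\Sigma_J$, so that

$$\|w\|=\delta,\qquad A_Jw=s_J,\qquad P(g+Hw)=0.$$

Put $p:=d-w$. Then $\zeta=DA_Jp$, and Lemma 2.4 and (3) give $\|\zeta\|\le C(G+\|p\|)$. Since $\|s_J\|\le C\delta$, it follows from (1) that

$$\|p-Pp\|\le C\|A_Jp\|=C\|D^{-1}\zeta\|\le C\eta\delta(1+\|p\|). \tag{12}$$

Taking the inner product of the first equation in (3) with $Pp$ gives

$$\langle Pp,HPp\rangle+h\|Pp\|^2=-h\langle Pp,w\rangle-\langle Pp,H(p-Pp)\rangle.$$

By Lemma 3.2 and (12), $\|Pp\|\le C\delta(1+\|p\|)$. Since $\delta\to0$, we conclude that for large $k$

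$$\|p\|\le C\delta,\qquad\|d\|\le C\delta,\qquad\|\zeta\|\le CG.$$

Next we bound the step size. For $i\in J$,

$$\langle a_i,d\rangle=s_i(1+\eta\zeta_i/G)\le s_i(1+C\eta).$$

For $i\notin J$, $|\langle a_i,d\rangle|\le C\tau<\sqrt\tau<s_i$. Hence $0<1-t\le C\eta$. Moreover, by (3) and (12),

$$\varepsilon_J(x+d)=\|A_Jp\|+h\|Pd\|\le C\eta\delta.$$

Lemma 2.2 now shows that (11) holds with $x^{\mathrm N}$ in place of $x^{k+1}$.

It remains to show that $x^{\mathrm N}$ is selected. Within distance $C\delta$ of $x$, the gradient of $f$ has norm at most $CG$. Since $f=f^*$ on $\Sigma_J$,

$$f(x^{\mathrm N})-f^*\le CG\eta\delta\le C\pi^2\tau.$$

Suppose (5) fails. Then $x^{k+1}=x^{\mathrm a}$, so $f^*\le f(x^{\mathrm a})$. For large $k$, (7) gives

$$f(x^{\mathrm N})\le f(x^{\mathrm a})+C\pi^2\tau\le f(x^{\mathrm a})+\tfrac12\big(f(x)-f(x^{\mathrm a})\big).$$

This is (5), a contradiction. □

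**Proposition 3.4** *The sequence $\{x^k\}$ converges to a stationary point $x^*$. With $e_k:=\|x^k-x^*\|$, for large $k$ we have $J_k=I(x^*)$ and*

$$e_{k+1}\le C\eta_ke_k,\qquad \eta_k\le Ce_k^\ell. \tag{13}$$

*Proof.* We first show that $J_{k+1}\subseteq J_k$ for large $k$. Let $\hat x$ be the projection of $x^{k+1}$ onto $\Sigma_{J_k}$. There is $\hat y$, supported on $J_k$, with $\nabla f(\hat x)+A^{\mathrm T}\hat y=0$ and $\|\hat y\|\le CG$, where $G$ refers to iteration $k$. Use $\hat y$ in (8) at iteration $k+1$. With (11) and $\pi_k\le\tau_k^2$, this gives

$$\pi_{k+1}\le CG\eta_k\delta_k\le C\pi_k^2\tau_k\le\tau_k^4.$$

From (11) we also have

$$s_i(x^{k+1})\le\tau_k^4\ \ (i\in J_k),\qquad s_i(x^{k+1})\ge\sqrt{\tau_k}-C\tau_k>\tau_k\ \ (i\notin J_k).$$

The numbers $\rho_j$ that define $\tau_{k+1}$ start in $(0,\tau_k^2]$ and increase to one. Let $\rho$ be the last of them not exceeding $\tau_k^2$. Then $(\rho,\sqrt\rho\,]\subseteq(\tau_k^4,\tau_k]$, and this interval contains no component of $s(x^{k+1})$. Hence $\tau_{k+1}\le\tau_k^2$, and so $J_{k+1}\subseteq J_k$.

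Thus $J_k$ is eventually a fixed set $J$, and (11) gives $\delta_{k+1}\le C\eta_k\delta_k\le\delta_k/2$. Summing the step bounds in (11) shows that $x^k$ converges to some $x^*\in\Sigma_J\cap\mathcal F$, with $\delta_k\le e_k\le C\delta_k$. This proves the first inequality in (13).

For $i\notin J$ and large $k$, $s_i(x^*)\ge\sqrt{\tau_k}-C\tau_k>0$. So $J=I(x^*)$, and $x^*$ is stationary. Using a multiplier of $x^*$ in (8) gives $\pi_k\le Ce_k$, and hence the second inequality in (13). □

From now on let $J:=I(x^*)$ and $g^*:=\nabla f(x^*)$, and put

$$\varrho_k:=\|g^*+A_J^{\mathrm T}z_J^k\|.$$

For large $k$, $z^k$ is supported on $J$, and (13) gives $\|g^+-g^*\|\le C\eta_ke_k$.

**Lemma 3.5** *There are $\bar\varrho>0$ and $k_0$ such that, if $k\ge k_0$ and $\varrho_k\le\bar\varrho$, then (6) holds, $y_B>0$, and*

$$\|y_B-z_B\|\le C\|\hat r\|,\qquad \varrho_{k+1}\le C\eta_k(e_k+\|\hat r\|)\le\bar\varrho. \tag{14}$$

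*Proof.* By (2), $\tau'$ is as small as we wish when $\bar\varrho$ is small and $k_0$ is large, and then $\|r^+\|\le\tau'$. The components of $z$ in $J\setminus B$ are at most $\tau'$, so $\|\hat r\|\le C\tau'$. Since $P_B\hat r=P_Bg^+$, the vector $P_Bg^*$ is also as small as we wish. There are finitely many $B$, so we may take $P_Bg^*=0$.

The singular value decomposition of $A_B$ gives, uniformly in $\eta>0$ and $B$,

$$\|A_B(\eta\mathrm I+A_B^{\mathrm T}A_B)^{-1}\|\le C,\qquad \|\eta(\eta\mathrm I+A_B^{\mathrm T}A_B)^{-1}-P_B\|\le C\eta.$$

The first bound yields $\|y_B-z_B\|\le C\|\hat r\|\le C\tau'$. As $z_i>\sqrt{\tau'}$ on $B$, we get $y_B>0$. The second bound yields

$$\|g^++A_B^{\mathrm T}y_B\|=\|\eta(\eta\mathrm I+A_B^{\mathrm T}A_B)^{-1}\hat r\|\le\|P_B(g^+-g^*)\|+C\eta\|\hat r\|\le C\eta(e_k+\|\hat r\|).$$

For small $\bar\varrho$ and large $k_0$ the right side is at most $\eta$, so (6) holds. Replacing $g^+$ by $g^*$ on the left gives the bound on $\varrho_{k+1}$. That bound is at most $\bar\varrho$ after a further increase of $k_0$. □

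**Lemma 3.6** *For all large $k$, $\varrho_k\le\bar\varrho$, and $\varrho_k\to0$.*

*Proof.* By Lemma 3.5, both claims hold if $\varrho_k\le\bar\varrho$ for a single $k\ge k_0$. Suppose instead that $\varrho_k>\bar\varrho$ for all $k\ge k_0$. Then (6) fails for large $k$, since it would imply $\varrho_{k+1}\le C\eta_k$. Define

$$\Psi(y):=\tfrac12\|g^*+A_J^{\mathrm T}y\|^2,\qquad T(y):=(y-\alpha\nabla\Psi(y))_+.$$

For large $k$, $\|z_J^{k+1}-T(z_J^k)\|\le Ce_{k+1}$, and these errors are summable by (13).

The function $\Psi$ attains its minimum on the nonnegative orthant, because finitely generated cones are closed. Any minimizer is a fixed point of the nonexpansive map $T$. Hence $\{z_J^k\}$ is bounded. Since $\alpha\|A_J\|^2\le1$, we also have

$$\Psi(T(y))\le\Psi(y)-\|T(y)-y\|^2/(2\alpha)\qquad(y\ge0).$$

As $\Psi$ is Lipschitz on bounded sets, summation gives $T(z_J^k)-z_J^k\to0$.

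Along a subsequence, therefore, $z_J^k\to\bar y=T(\bar y)$. Put $\bar r:=g^*+A_J^{\mathrm T}\bar y$. The fixed point equation gives $A_J\bar r\ge0$ and $\langle\bar y,A_J\bar r\rangle=0$. Thus

$$\langle g^*,\bar r\rangle=\|\bar r\|^2\ge\bar\varrho^{\,2}.$$

Along the same subsequence, the quantities in Step 3 satisfy $r\to\bar r$, $\chi\to0$ and $u\to-\bar r$. For $i\in J$ and large $k$ we have $s_i\le s_i(x^0)/2$, so

$$\langle a_i,u\rangle=-\langle a_i,r\rangle+\chi\big(s_i-s_i(x^0)\big)\le0.$$

The other slacks are bounded away from zero. A fixed small positive step along $u$ is therefore admissible, and it reduces $f$ by an amount bounded away from zero. Then (4) holds for arbitrarily large $k$, contrary to Lemma 3.1. □

**Theorem 3.7** *For any problem $(P)$, any $x^0\in\mathcal F^o$ and any $z^0\ge0$, exactly one of the following holds for Algorithm A3.*

*(i) It stops at a global minimizer.*

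*(ii) $f(x^k)\to-\infty$.*

*(iii) $\{x^k\}$ converges to a KKT point $x^*$, $J_k=I(x^*)$ for large $k$, and*

$$\langle v,Hv\rangle\ge0\qquad\forall v\in\mathcal T_{I(x^*)}. \tag{15}$$

*Proof.* If (i) and (ii) fail, the preceding results apply. By Lemma 3.6, $-g^*$ lies in the closed cone generated by $\{a_i:i\in I(x^*)\}$, so $x^*$ is a KKT point. Proposition 3.4 and Lemma 3.2 give the rest. □

If some KKT multiplier at $x^*$ is positive on $J=I(x^*)$, then $x^*$ is a local minimizer. Indeed, for feasible $x^*+w$, (1) and (15) give

$$f(x^*+w)-f(x^*)\ge\|A_Jw\|\,(1/C-C\|w\|).$$

Under strict complementarity, local optimality is thus a conclusion here, whereas [AT07] assumes it.

### 3.2 Local Rate of Convergence

The rate requires no further assumption.

**Theorem 3.8** *In case (iii) of Theorem 3.7, $\{z^k\}$ converges to a vector $z^*$ such that $(x^*,z^*)$ is a KKT pair, and for large $k$*

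$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{\ell+1},$$

$$\|z^{k+1}-z^*\|\le C\|x^k-x^*\|^{\ell}\big(\|x^k-x^*\|+\|z^k-z^*\|\big).$$

*In particular, both $\{x^k\}$ and $\{(x^k,z^k)\}$ converge with q-order at least $\ell+1\ge3$.*

*Proof.* The first estimate follows from (13). By Lemmas 3.5 and 3.6, for large $k$ the support of $z^{k+1}$ is $B_k$, which is contained in the support of $z^k$. The supports are therefore eventually constant. From then on $\hat r=r^+$, so $\|\hat r\|\le C\phi_k$, where $\phi_k:=e_k+\varrho_k$. By (13) and (14),

$$\|z^{k+1}-z^k\|\le C\phi_k,\qquad \phi_{k+1}\le C\eta_k\phi_k\le\phi_k/2. \tag{16}$$

Hence $z^k$ converges to some $z^*\ge0$ supported on $J$, and $g^*+A^{\mathrm T}z^*=0$. Summing (16) gives

$$\|z^{k+1}-z^*\|\le C\phi_{k+1}\le C\eta_k\phi_k.$$

Finally, $\varrho_k\le C\|z^k-z^*\|$ and $\eta_k\le Ce_k^\ell$. □

## 4 The Algorithms of Absil and Tits

We recall the features of Algorithms A1 and A2 that are needed; the symbols of Algorithm A3 are no longer in force. The parameters are $\beta,\theta\in(0,1)$, $\psi\in(1,2)$, $\gamma>1$, $\nu>2$, and positive $\sigma,\underline z,z_{\mathrm u},\bar\varphi$.

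At $x=x^k\in\mathcal F^o$ and $z=z^k>0$, put $s:=s(x)$ and $D:=\operatorname{diag}(z_i/s_i)$. The algorithms stop if $\nabla f(x)=0$. Otherwise they choose $W=H+E$ such that

$$0\preceq E\preceq(\|H\|_{\mathrm F}+\sigma)\mathrm I,\qquad S:=W+A^{\mathrm T}DA\succeq\sigma\mathrm I,$$

and solve

$$Wd+A^{\mathrm T}y=-\nabla f(x),\qquad z_i\langle a_i,d\rangle-s_iy_i=-\mu\quad(i\in I). \tag{17}$$

Let $\Delta x:=-S^{-1}\nabla f(x)$. Algorithm A1 takes $\mu=0$, so that $d=\Delta x$. Algorithm A2 takes $\mu$ such that

$$0\le\mu\le\bar\varphi\|\Delta x\|^\nu\min_iz_i,\qquad \langle\nabla f(x),d\rangle\le\theta\langle\nabla f(x),\Delta x\rangle. \tag{18}$$

Note that (18) also holds for A1.

Let $\bar t$ be the largest feasible step along $d$. (For A2, this is how we read formula (29) of [AT07], whose denominator should contain the barrier direction.) The step size is

$$t:=\min\{1,\max\{\beta\bar t,\bar t-\|d\|\}\}.$$

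When $\langle d,Hd\rangle>0$, A2 also caps it at $\psi|\langle\nabla f(x),d\rangle|/\langle d,Hd\rangle$. Then $x^{k+1}:=x+td$ and

$$z_i^{k+1}:=\min\big\{\max\{\min\{\|d\|^2+\|y_-\|^2,\underline z\},\,y_i\},\,z_{\mathrm u}\big\}. \tag{19}$$

### 4.1 Global Convergence

We use the Łojasiewicz argument for descent methods [AMA05] with a scaled gradient norm, in the spirit of [TBS11, CS26]. It needs no lower bound on $z^k$ or on the step size. For $x\in\mathcal F^o$ let

$$M(x):=\mathrm I+\sum_ia_ia_i^{\mathrm T}/s_i(x),\qquad \omega(x):=\langle\nabla f(x),M(x)^{-1}\nabla f(x)\rangle^{1/2}.$$

**Lemma 4.1** *For both algorithms, $\|DAS^{-1}\|\le C$ and $\|d-\Delta x\|\le C\|\Delta x\|^\nu$. Furthermore,*

$$f(x^k)-f(x^{k+1})\ge\omega(x^k)\,\|x^{k+1}-x^k\|/C. \tag{20}$$

*For A1, (20) holds at all iterations. For A2, it holds at all iterations with $x^k$ in any given bounded set.*

*Proof.* For any $g$, the vector $v:=S^{-1}g$ satisfies $\|v\|\le\|g\|/\sigma$ and $A^{\mathrm T}DAv=g-Wv$. Lemma 2.4 gives the first bound. The second follows from it, from (18), and from

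$$d-\Delta x=-S^{-1}A^{\mathrm T}D\,(\mu/z_i)_{i\in I}.$$

Put $q:=\langle\Delta x,S\Delta x\rangle=-\langle\nabla f(x),\Delta x\rangle$. For A1, $f$ decreases by at least $tq/2$, because $H\preceq S$ and $t\le1$. For A2, it decreases by at least $(1-\psi/2)\theta tq$.

Since $\{z^k\}$ is bounded, $S\preceq CM(x)$, so $q\ge\omega(x)^2/C$. Also $q\ge\sigma\|\Delta x\|^2$. Hence $q\ge\omega(x)\|\Delta x\|/C$. It remains to note that $\|d\|\le C\|\Delta x\|$. This is trivial for A1, and it holds for A2 on bounded sets because $\|\Delta x\|\le\|\nabla f(x)\|/\sigma$. □

**Theorem 4.2** *Let $\{x^k\}$ be an infinite sequence constructed by Algorithm A1 or A2, and suppose it has an accumulation point. For A1 it suffices that $\{f(x^k)\}$ be bounded below. Then:*

*(i) $\sum_k\|x^{k+1}-x^k\|<\infty$, so $\{x^k\}$ has a limit $x^*$;*

*(ii) for A1, $x^*$ is stationary;*

*(iii) for both algorithms, $x^*$ is a KKT point if $\{a_i:i\in I(x^*)\}$ is linearly independent.*

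*Proof.* At $x=x^k$, put $p:=-M(x)^{-1}\nabla f(x)$ and $\tilde y_i:=\langle a_i,p\rangle/s_i$. Then

$$\nabla f(x)+A^{\mathrm T}\tilde y=-p,\qquad \omega(x)^2=\|p\|^2+\sum_is_i\tilde y_i^2.$$

When $\omega(x)$ is small, $\tilde y$ therefore satisfies the hypotheses of Lemma 2.3 with $\tau=\omega(x)^{2/3}$. So $f(x)$ is within $C\omega(x)^{4/3}$ of the finite set $V$ of all values $f_J$.

Let $F_k:=f(x^k)-\lim_jf(x^j)>0$. For large $k$ we have $F_k\le\operatorname{dist}(f(x^k),V)$, whether or not the limit belongs to $V$. Hence $F_k^{3/4}\le C\omega(x^k)$ for large $k$; when $\omega(x^k)$ is not small, this is trivial. Wherever (20) applies, concavity of the fourth root now gives

$$\|x^{k+1}-x^k\|\le C\,\frac{F_k-F_{k+1}}{F_k^{3/4}}\le4C\big(F_k^{1/4}-F_{k+1}^{1/4}\big). \tag{21}$$

For A1, summation proves (i). For A2, use (20) on the unit ball about an accumulation point. Choose a large $k$ such that $x^k$ is within $\frac12$ of that point and $4CF_k^{1/4}<\frac12$. By induction, (21) keeps all later iterates in the ball, and (i) follows.

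The rest adapts an argument from [PTH88, AT07]. Let $J:=I(x^*)$. Along any subsequence on which $d^k\to0$, (18) gives $\Delta x^k\to0$ and $\mu^k\to0$. By (17), $y_i^k\to0$ for $i\notin J$, and

$$A_J^{\mathrm T}y_J^k\to-\nabla f(x^*). \tag{22}$$

If also $y_-^k\to0$ on that subsequence, then $x^*$ is a KKT point, since finitely generated cones are closed.

Suppose $x^*$ is not a KKT point. Then $\|d^k\|+\|y_-^k\|$ is bounded away from zero, and by (19) so is every $z_i^k$. For A1, $\{y^k\}$ is bounded by Lemma 4.1. For A2 under the hypothesis of (iii), it is bounded because (17) bounds both $y_i^k$, $i\notin J$, and $A_J^{\mathrm T}y_J^k$.

In both cases, the inequality $\langle a_i,d\rangle/s_i\le y_i/z_i$ bounds $\bar t$ away from zero. The additional cap in A2 is bounded away from zero as well, because

$$|\langle\nabla f(x),d\rangle|\ge\theta\sigma\|\Delta x\|^2\ge\|d\|^2/C.$$

So the step sizes are bounded away from zero, and (i) forces $d^k\to0$. Thus (22) holds along the whole sequence, which proves (ii).

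Under linear independence, (22) shows that $y_J^k$ converges to the unique multiplier at $x^*$, and some component $i\in J$ of that multiplier is negative. By (17), $\langle a_i,d^k\rangle<0$ for large $k$. Then $s_i(x^k)$ is eventually positive and increasing, although it tends to zero. This contradiction proves (iii). □

In particular, on a box with nonempty interior, both algorithms stop at or converge to a KKT point for every $H$ and $c$.

### 4.2 Failure without Linear Independence

Mascarenhas [Mas97] showed that primal affine scaling with long steps can converge to a nonoptimal vertex. The example below uses a different mechanism, a cycle of period three in the update (19). It relies on two further facts.

First, Algorithm A1 computes the correction $E$ at $k=0$ and at certain later iterations, and keeps it in between. The computation returns $E=0$ whenever

$$H+\gamma^{-1}\sum_{i:\,z_i/s_i\ge1}(z_i/s_i)\,a_ia_i^{\mathrm T}\succeq\sigma\mathrm I. \tag{23}$$

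Second, we use the local stable manifold theorem for maps that need not be invertible [HPS77, Theorem 5.1, after a cutoff]. Let $\Phi$ be $C^1$ near a fixed point in a finite-dimensional space, and let $\mathcal E$ be the spectral subspace of its derivative there for the eigenvalues of modulus less than one. Then every neighborhood $U$ of the fixed point contains a $C^1$ manifold through that point, tangent to $\mathcal E$, from which all orbits remain in $U$ and converge to the fixed point.

**Theorem 4.3** *Let $\underline z\ge10^{-7}$ and $z_{\mathrm u}\ge10^4\underline z$, with $\beta,\sigma,\gamma$ arbitrary in their ranges. There is a solvable, strictly feasible linear program with eight constraints and at most five variables, and there are $x^0\in\mathcal F^o$ and $z^0>0$, for which Algorithm A1 converges to a vertex that is not a KKT point.*

The experiments in [AT07] use $\underline z=10^{-4}$ and $z_{\mathrm u}=10^{15}$.

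*Proof.* *The linear program.* Let $\kappa\in(100,101)$ be the larger root of $31\kappa^2-3148\kappa+1924=0$. This equation is equivalent to the equality of the two fractions in

$$\vartheta:=\frac{20(\kappa-16)}{9(283+31\kappa)}=\frac{20(4\kappa-12)}{9(92+155\kappa)}>0.$$

On $\mathbb R^6$ define the permutation $Qu:=(u_2,u_3,u_1,u_5,u_6,u_4)$, and put

$$\begin{aligned}
\bar p&:=(6,\ 2,\ 3,\ 16\vartheta,\ \vartheta,\ 4\vartheta),\\
\bar z&:=\big(1,\ \tfrac{5\kappa}6,\ \tfrac{5\kappa^2}{24},\ 1,\ \tfrac{31\kappa}{32},\ 1\big),\\
\bar y&:=\big(\tfrac{5\kappa}6,\ \tfrac{5\kappa^2}{24},\ 0,\ \tfrac{31\kappa}{32},\ -\tfrac{31\kappa^2}{32},\ -\kappa\big),\\
\bar v&:=(0,0,0,1,1,1),\qquad \bar d:=\kappa\big(\tfrac12Q\bar p-\bar p\big).
\end{aligned}$$

Direct substitution gives

$$\Big(-\frac{\bar d_i}{\bar p_i}\Big)_i=\Big(\frac{\bar y_i}{\bar z_i}\Big)_i=\kappa\big(\tfrac56,\tfrac14,0,\tfrac{31}{32},-1,-1\big),\qquad \big(\max\{1,\bar y_i\}\big)_i=Q\bar z, \tag{24}$$

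and

$$\begin{aligned}
\langle\bar y,Q\bar p-\bar p\rangle&=\tfrac\kappa{96}\big[20(\kappa-16)-9\vartheta(283+31\kappa)\big]=0,\\
\langle\bar y,Q^2\bar p-\bar p\rangle&=\tfrac\kappa{96}\big[20(4\kappa-12)-9\vartheta(92+155\kappa)\big]=0.
\end{aligned}$$

Let $L:=\operatorname{span}\{\bar p,Q\bar p,Q^2\bar p,\bar v\}$. Since $Q^3=\mathrm I$ and $Q\bar v=\bar v$, the map $Q$ is an isometry of $L$ that preserves $\langle\bar y,\cdot\rangle$ on $L$.

Let $\mathbf 1$ be the vector of ones. In orthonormal coordinates on $L\times\mathbb R$, consider

$$\text{minimize }\ \underline z\langle\bar y,u\rangle+\kappa z_{\mathrm u}w\quad\text{s.t.}\quad u\ge0,\quad w\ge0,\quad\langle\mathbf 1,u\rangle\le1,\quad(u,w)\in L\times\mathbb R.$$

This program is strictly feasible and has a solution. The origin is a vertex. It is not a KKT point, because $\bar v\ge0$ and $\langle\bar y,\bar v\rangle<0$.

*One iteration.* Write $u=\tau p$ and $w=\tau\xi$, where $p\in L$ and $\langle\mathbf 1,p\rangle=\langle\mathbf 1,\bar p\rangle$. Let $z\in\mathbb R^6$ hold the multiplier estimates for $u\ge0$. Give the constraints $w\ge0$ and $\langle\mathbf 1,u\rangle\le1$ the estimates $z_{\mathrm u}$ and $\underline z$, respectively. Suppose that $\tau,\xi>0$ and that $(p,z,\tau,\xi)$ is close to

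$$\Omega:=(\bar p,\underline z\bar z,0,0).$$

The matrices $a_ia_i^{\mathrm T}$ of the first seven constraints sum to the identity, and their slacks are small. So (23) holds, and $E=0$ along any run that stays near $\Omega$.

The direction of A1 is then $(\tau\Delta p,-\kappa w)$, where $\Delta p$ minimizes over $L$ the function

$$\underline z\langle\bar y,\Delta p\rangle+\frac12\sum_{i=1}^6\frac{z_i}{p_i}\Delta p_i^2+\frac{\tau\underline z\,\langle\mathbf 1,\Delta p\rangle^2}{2(1-\tau\langle\mathbf 1,p\rangle)}.$$

This minimizer is smooth on a full neighborhood of $\Omega$, including $\tau\le0$. By (24) it equals $\bar d\ne0$ at $\Omega$. The direction has norm $\tau N$, where $N:=(\|\Delta p\|^2+\kappa^2\xi^2)^{1/2}$ is also smooth.

All ratios in (24) are less than $\kappa$. Hence the blocking constraint is $w\ge0$, and

$$\bar t=1/\kappa,\qquad t=1/\kappa-\tau N.$$

The multipliers $y_i=-z_i\Delta p_i/p_i$ are close to $\underline z\bar y_i$. In particular $y_5^2>(9000\underline z)^2>\underline z$, and $y_i<2200\underline z<z_{\mathrm u}$ for $i\le6$. So (19) gives the new estimates $\max\{\underline z,y_i\}$ for these constraints. They are smooth near $\Omega$, since no $\bar y_i$ equals one. The other two multipliers are $\kappa z_{\mathrm u}$ and $O(\tau)$, so their estimates remain $z_{\mathrm u}$ and $\underline z$.

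*A convergent orbit.* Put $\Lambda:=\langle\mathbf 1,p+t\Delta p\rangle/\langle\mathbf 1,p\rangle$, and define near $\Omega$ the smooth map

$$\Phi(p,z,\tau,\xi):=\Big(\frac{Q^{-1}(p+t\Delta p)}{\Lambda},\ \ Q^{-1}\big(\max\{\underline z,y_i\}\big)_i,\ \ \Lambda\tau,\ \ \frac{\kappa N\tau\xi}{\Lambda}\Big).$$

For $\tau,\xi>0$, this is one iteration of A1 followed by the symmetry $Q^{-1}$, which commutes with the iteration. It preserves positivity of $\tau$ and $\xi$. By (24), $\Phi(\Omega)=\Omega$, and $\Lambda=\frac12$ at $\Omega$.

The coordinate functionals $\tau$ and $\xi$ are left eigenvectors of $\Phi'(\Omega)$, with eigenvalues $\frac12$ and $0$. They vanish on the spectral complement of $\mathcal E$, so their restrictions to $\mathcal E$ are linearly independent. The stable manifold therefore contains points with $\tau>0$ and $\xi>0$.

Let $(p^k,z^k,\tau_k,\xi_k)$ be the orbit of such a point. The corresponding primal iterates of A1 are $(\tau_kQ^kp^k,\tau_k\xi_k)$, and they converge to the origin. □

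## 5 Implementation Issues

With $x^{\mathrm a}=X(x,d^{\mathrm a})$, an iteration of Algorithm A3 forms and solves three positive definite $n\times n$ systems and computes one extreme eigenpair. The line searches have closed forms. No rank decision and no constrained subproblem of dimension greater than one is involved. For dense data, the work is of the same order as that of an iteration of A1 or A2 that recomputes the Hessian correction.

The freedom in Step 1 allows a step of A1 or A2, run with its own multiplier estimates, to compete for the role of $x^{\mathrm a}$. By (7), Algorithm A3 then achieves at least half of that step's decrease, and Theorems 3.7 and 3.8 still apply.

All results assume exact arithmetic. The weights in Step 2 grow very quickly, so a floating point implementation would need safeguards. We have not carried out numerical experiments.

## 6 Conclusion

On every strictly feasible quadratic program that is bounded below, Algorithm A3 either stops at a global minimizer or converges, with q-order at least three, to a KKT pair satisfying the weak second order necessary condition. The result is asymptotic and gives no bound on when the fast phase begins. Without strict complementarity, the limit is not claimed to be a local minimizer, a property that is NP-hard to decide [MK87].

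For the algorithms of [AT07], isolation of stationary points can be removed from the global theorem, and linear independence is needed only at the limit. Theorem 4.3 shows that this remaining condition cannot be omitted for A1. The example uses special initial data and an active bound $z_{\mathrm u}$. Whether A2 can fail in a similar way is left open.
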